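\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Ev}{\mathcal E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Fil}{\operatorname{Fil}}

\begin{document}

\title[Spectral rigidity of moving average fields]{Spectral Rigidity of Moving Average Fields:\\ What a Goodness of Fit Test by Compound Wishart Moments Can Detect}
\author{Claude}
\date{Autonomous unpublished manuscript}
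\keywords{Compound Wishart matrices, free deterministic equivalents, moving average fields, identifiability, constant terms, variations of Hodge structure}

\begin{abstract}
We prove that, in every dimension $d\ge2$, almost every moving average kernel with at least three entries along each side is determined by the limit eigenvalue distribution of its covariance, up to shifts, signs and a change of lattice. The competing kernel is arbitrary: it may have any size, any dimension and any degeneracy. The statement is false if one side has two entries. The same proof shows that almost every symmetric random walk on $\Z^d$ with a wide enough step set is determined by its return probabilities.

As an application, for almost every true kernel we find all alternatives against which Hayase's test by free deterministic equivalent Z-scores is consistent. It misses only the obvious symmetries of the observation window.
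\end{abstract}

\maketitle

\section{Introduction}

Traces of powers of a sample covariance matrix are cheap to compute, and random matrix theory describes their fluctuations precisely. This has made them a tool for estimation and testing in large dimension \cite{RMSE,HSY,Hay}. However, they depend on the population covariance only through its eigenvalues. Before using them to validate a structured model, one should know whether the eigenvalues remember the model. We study this question for moving average (MA) fields.

\subsection{MA fields and compound Wishart matrices}

For a Laurent polynomial $f=\sum_{m\in\Z^d}f_mz^m$ we write $f^*(z)=f(z_1^{-1},\dots,z_d^{-1})$ and $\tau(f)=f_0$.

\begin{defn}
A \emph{kernel} of size $q_1\times\dots\times q_d$ is a nonzero real Laurent polynomial $b$ supported in a box with $q_j$ lattice points along the $j$-th side. It is \emph{generic} if its $q_1\cdots q_d$ coefficients are algebraically independent over $\Q$. Its \emph{MA field} is $y_i=\sum_m b_mx_{i-m}$ $(i\in\Z^d)$, where the $x_i$ are independent standard normal variables.
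\end{defn}

Lebesgue almost every kernel is generic. Put $f=bb^*$. On the window $\{1,\dots,L\}^d$ the field has covariance matrix $\Sigma_L(b)=(f_{i-j})$. If the columns of $Y$ are $N$ independent observations of this window, then $W_b=Y^TY/N$ is a compound Wishart matrix. Its law depends only on the eigenvalues of $\Sigma_L(b)$.

The diagonal entries of $\Sigma_L(b)^k$ equal $\tau(f^k)$ except near the boundary of the window. Hence
\begin{equation}\label{szego}
\Tr \Sigma_L(b)^k=L^d\tau(f^k)+O(L^{d-1}).
\end{equation}
So the limit eigenvalue distribution $\mu_b$ is the law of $|b|^2$ on the unit torus $\T^d$, and its moments are $\tau(f^k)$.

\subsection{Goodness of fit test by Hayase}

Hasegawa, Sakuma and Yoshida \cite{HSY} tested one dimensional models by the limit fluctuations of $\Tr W_b^\ell$. Hayase \cite{Hay} reached two dimensional models by means of the free deterministic equivalents (FDE) of \cite{SV}. For data with kernel $b$ and a proposed kernel $c$, his statistic is
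\[
\mathcal Z^\Box_\ell(b\mid c)=\frac{\Tr W_b^\ell-\mu^\Box_\ell(c)}{\sqrt{\mathrm{Var}^\Box_\ell(c)}},
\]
where the centering and the variance are computed from the traces of powers of the finite matrix $\Sigma_L(c)$. ARMA models are first truncated to MA models. He proved that the score is asymptotically standard normal if $c=b$, and examined its power by simulation. Which wrong kernels are rejected was left open.

\subsection{Identifiability and inverse spectral problems}

Am\'endola and Pham \cite[Theorem 4.4]{AP} showed that for $d\ge2$ a generic kernel is determined, up to sign and reversal, by the whole autocovariance $f$. We have only the distribution of the values of $f$, that is, a measure on the line.

If $f$ generates the steps of a random walk, the numbers $\tau(f^k)$ are its return probabilities. Larsen \cite{Lar} proved by Galois theory that they determine most centered finite range walks on $\Z$. Belmans, Galkin and Mukhopadhyay \cite{BGM} asked whether in higher dimension they determine at least the Newton polytope. They gave counterexamples in dimensions $9,12,15,\dots$. We know of no earlier generic uniqueness theorem in any dimension $d\ge2$.

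\subsection{Our results}

\begin{defn}
A complex Laurent polynomial $f$ is \emph{even} if $f^*=f$. We write $f\sim g$ if $\tau(f^k)=\tau(g^k)$ for all $k\ge1$; the numbers of variables may differ. A \emph{monomial substitution} is a map
\[
\phi(w)=(\epsilon_1w^{n_1},\dots,\epsilon_dw^{n_d}),
\]
where $\epsilon_j=\pm1$ and $n_1,\dots,n_d\in\Z^{d'}$ are linearly independent. Always $f\circ\phi\sim f$. An even $f$ is \emph{rigid} if every even $g\sim f$, in any number of variables, equals $f\circ\phi$ for some monomial substitution.
\end{defn}

\begin{thm}\label{thm_main}
Let $d\ge2$ and $q_1,\dots,q_d\ge3$, and let $b$ be a generic kernel of size $q_1\times\dots\times q_d$. Then $bb^*$ is rigid. Moreover, a kernel $c$ of any size and dimension satisfies $\mu_c=\mu_b$ if and only if
\begin{equation}\label{equiv}
c=\pm w^n\,(b\circ\phi)
\end{equation}
for some monomial $w^n$ and some monomial substitution $\phi$.
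\end{thm}

Neither genericity nor the bound $q_j\ge3$ can be dropped (Section \ref{sec_ex}). No assumption is made on $c$.

The limit distribution cannot distinguish a kernel from its shears and dilations. The FDE keeps the boundary term in \eqref{szego}, and this term does distinguish them.

\begin{thm}\label{thm_test}
Let $b$ be as in Theorem \ref{thm_main}, and let $c$ be any kernel in $d$ variables. Let $L\to\infty$ with $N\asymp L^d$. There is an integer $K$, depending only on the sizes of $b$ and $c$, such that exactly one of the following holds.
\begin{enumerate}
\item Equation \eqref{equiv} holds with $(n_1,\dots,n_d)$ a signed permutation matrix. In this case $W_b$ and $W_c$ have the same law for all $L$ and $N$.
\item There are $\ell\le K$ and $\delta>0$ with $P\big(|\mathcal Z_\ell^\Box(b\mid c)|>\delta L^{d-1}\big)\to1$.
\end{enumerate}
\end{thm}

We also treat freely chosen coefficients. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and put
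$A_0=\{\mathbf e_i\}_i\cup\{\mathbf e_i+\mathbf e_j\}_{i<j}$.

\begin{thm}\label{thm_walk}
Let $A=-A\subset\Z^d$ be finite. Assume that $A_0$ lies in $A$ and in the interior of the convex hull of $A$. Let $f$ be even with support $A$, and let its coefficients $f_m$ $(m\in A/\pm1)$ be algebraically independent over $\Q$. Then $f$ is rigid.
\end{thm}

Rigidity is invariant under scaling. So almost every symmetric random walk with step set $A$ has the following property: any symmetric finite range lattice walk with the same return probabilities is its image under an injective homomorphism of lattices.

\subsection{Our method}

If a generic $f$ has a partner $g\sim f$, then $g$ follows when the coefficients of $f$ move. This reduction is familiar from generic Torelli theorems \cite{Don}. We move $f$ along a line $F+sv$, so that $g$ becomes a multivalued algebraic function of $s$.

The central step is an $L^2$ inequality on the complex torus which bounds $dg/ds$ by $v$ (Proposition \ref{prop_contr}). It holds however singular $g$ is. It implies that $dg/ds$ has no poles, so $g$ is \emph{linear} in $s$. Equality of distributions thereby becomes equality of joint distributions, and from these we recover the coordinates of the torus.

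\subsection*{Organization}
Section 2 collects the tools. Section 3 proves linearity and deduces a criterion for rigidity. Section 4 proves the three theorems. Section 5 gives examples that show their limits, and Section 6 concludes.

\section{Preliminary}

\subsection{Basic notations}

Let $T=(\C^\times)^d$ and $\Omega=\bigwedge_j dz_j/z_j$. We use the same letters for every number of variables. A holomorphic form $\eta$ of top degree defines a measure $|\eta|^2$, and $\nu=|\Omega|^2$ is a Haar measure on $T$. For $x\in\Z^d$ put
\[
Q_x=\{z\in T: x_j\le\log|z_j|\le x_j+1\text{ for all }j\}.
\]

Let $\Ev_d$ be the algebra of even complex Laurent polynomials in $d$ variables. We denote by $\Delta(g)$ the Newton polytope of $g$ and set $h_g(x)=\max_{m\in\Delta(g)}\langle m,x\rangle$. For a face $\sigma$ we put $g_\sigma=\sum_{m\in\sigma}g_mz^m$.

We call $g\in\Ev_d$ \emph{full} if $\dim\Delta(g)=d\ge1$. In this case $h_g(x)\asymp|x|$. Any nonconstant even $g$ becomes full when it is written in a basis of the lattice generated by its support. This does not change $\tau(g^k)$.

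\subsection{Constant terms}

Duistermaat and van der Kallen \cite{DvdK} proved that if $0\in\Delta(g)$, then $\tau(g^k)\ne0$ for some $k\ge1$.

\begin{lem}\label{lem_dvdk}
If $g$ is even and $g\sim0$, then $g=0$. For each finite dimensional normed subspace $\mathcal B\subset\Ev_d$ there are $C$ and $k_0$ with
\[
\|g\|\le C\max_{k\le k_0}|\tau(g^k)|^{1/k}\qquad(g\in\mathcal B).
\]
\end{lem}

\begin{proof}
The Newton polytope of a nonzero even polynomial contains $0$, which gives the first claim. By the Hilbert basis theorem, finitely many of the forms $\tau(g^k)$ have no common zero on the unit sphere of $\mathcal B$. Now use compactness and homogeneity.
\end{proof}

\subsection{Volume estimates}

We use the following consequence of the semicontinuity theorem of Demailly and Koll\'ar \cite[Main Theorem 0.2]{DK}. Let holomorphic functions $G_n$ converge locally uniformly to $G$, and let $|G|^{-2\rho'}$ be locally integrable. If $0<\rho<\rho'$, then $|G_n|^{-2\rho}\to|G|^{-2\rho}$ in $L^1$ on compact sets.

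\begin{lem}\label{lem_vol}
Let $g\in\Ev_d$ be full.
\begin{enumerate}
\item Let $0<\rho<\rho'$, and assume that $|g_\sigma|^{-2\rho'}$ is locally integrable on $T$ for every proper face $\sigma$. Then $\int_{Q_x}|g|^{-2\rho}d\nu\le Ce^{-2\rho h_g(x)}$ for all large $|x|$.
\item The volume $\nu\{|g|<R\}$ is finite, and it is of exact order $(\log R)^d$ as $R\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $|x_n|\to\infty$. Along a subsequence, $\langle m,x_n\rangle-h_g(x_n)$ converges in $[-\infty,0]$ for each $m$ in the support of $g$. The limit is finite exactly for the points on some face $\sigma$, and there it is affine in $m$. This face is proper because $x_n$ is unbounded. Thus $e^{-h_g(x_n)}g(e^{x_n}z)$ converges to $\alpha g_\sigma(e^yz)$ for some $\alpha>0$ and $y\in\R^d$. By semicontinuity, $e^{2\rho h_g(x_n)}\int_{Q_{x_n}}|g|^{-2\rho}d\nu$ has a finite limit. Since the original sequence was arbitrary, (1) follows.

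(2) The assumption of (1) holds for small $\rho'$, since the zeros of $g_\sigma$ have bounded multiplicity. Therefore
\[
\nu(Q_x\cap\{|g|<R\})\le C\min\{1,R^{2\rho}e^{-2\rho h_g(x)}\}\qquad(R\ge1).
\]
Summing over $x$ gives the upper bound. The lower bound follows from $|g|\le Ce^{h_g(x)}$ on $Q_x$.
\end{proof}

\begin{defn}
A pair $(F,v)$ in $\Ev_d$ is \emph{admissible} if $F$ is full and there is $\kappa\in(0,1)$ such that
\begin{enumerate}
\item $\Delta(v)\subset\kappa\Delta(F)$;
\item $|F_\sigma|^{-2\rho}$ is locally integrable on $T$ for all $\rho<\kappa$ and all proper faces $\sigma$.
\end{enumerate}
\end{defn}

Admissibility is unchanged if we add to $F$ an even polynomial supported in the interior of $\Delta(F)$.

\begin{lem}\label{lem_adm}
Let $(F,v)$ be admissible, let $R>0$, and put
\[
I(s)=\int_{\{|F+sv|<R\}}|v|^2d\nu .
\]
Then $\int_\C|s-s_0|^{-2\theta}I(s)\,|ds|^2<\infty$ for every $s_0\in\C$ and $\theta\in(\kappa,1)$.
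\end{lem}

\begin{proof}
We may take $s_0=0$. Integrate in $s$ first and substitute $\lambda=F+sv$. The integral becomes
\[
\int_T|v|^{2\theta}\int_{|\lambda|<R}\frac{|d\lambda|^2}{|\lambda-F|^{2\theta}}\,d\nu
\le C\int_T\frac{|v|^{2\theta}}{(1+|F|)^{2\theta}}\,d\nu .
\]
Choose $\rho\in(\theta\kappa,\kappa)$. Then $(1+|F|)^{-2\theta}\le|F|^{-2\rho}$, and $|v|\le Ce^{\kappa h_F(x)}$ on $Q_x$. By Lemma \ref{lem_vol}, the box $Q_x$ contributes $O(e^{-2(\rho-\theta\kappa)h_F(x)})$. This is summable.
\end{proof}

\subsection{Hodge theory}

We need three standard results. In this subsection all varieties are smooth and quasi-projective over $\C$.

\smallskip\noindent
\textbf{(H1)} \cite[1.11--1.13]{Del87}. On a connected variety, a polarized complex variation of Hodge structure is an orthogonal sum of subvariations whose local systems are irreducible. An isomorphism between irreducible local systems underlying two such variations shifts the Hodge types by a constant. By Schur's lemma, it multiplies the Hodge metric by a positive constant.

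\smallskip\noindent
\textbf{(H2)} \cite[\S3.2]{Del71}. A regular $k$-form on a variety $X$ is \emph{logarithmic} if it has logarithmic poles on one, hence every, normal crossing compactification. Such forms are closed and stable under pullback. They map isomorphically onto the part $\Fil^kH^k(X,\C)$ of the Hodge filtration.

\smallskip\noindent
\textbf{(H3)} \cite[5.3.1]{Sai88}, \cite[\S4]{Sai90}. Let $\pi:\Y\to B$ be projective and surjective, and smooth over a dense Zariski open set $B^\circ$. In the derived category of mixed Hodge modules, $R\pi_*\Q$ is the direct sum of the intersection complexes of the variations $R^j\pi_*\Q|_{B^\circ}$, shifted to degree $j$, and a complex supported on $B\setminus B^\circ$. The splitting can be chosen to induce the identity on cohomology sheaves over $B^\circ$. The mixed Hodge structure on $IH^*(B,V)$ is functorial in the polarizable rational variation $V$.

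\smallskip
Suppose in (H3) that the fibers over $B^\circ$ have dimension $d-1$. Put $H=R^{d-1}\pi_*\C|_{B^\circ}$. Let $\mathcal F\subset H\otimes\mathcal O$ be the bundle of holomorphic $(d-1)$-forms on the fibers. We polarize $H$ so that the Hodge metric on $\mathcal F$ is $\|\eta\|^2=\int|\eta|^2$.

Over $B^\circ$, a holomorphic $d$-form $\Theta$ on $\Y$ is locally a sum $\sum\pi^*\alpha_i\wedge\eta_i$ with $1$-forms $\alpha_i$. It defines a section
\[
\langle\Theta\rangle=\sum\alpha_i\otimes\eta_i|_{\mathrm{fiber}}
\quad\text{of}\quad\Omega^1_{B^\circ}\otimes\mathcal F .
\]
If $\Theta$ is closed, then $\langle\Theta\rangle$ is a closed $H$-valued $1$-form. It represents the Leray class of $\Theta$ in $H^1(B^\circ,H)$.

\begin{lem}\label{lem_transfer}
Let $\pi_i:\Y_i\to B$ $(i=1,2)$ be two such maps with the same $d$ and $B^\circ$. Let $\Phi:H_1\to H_2$ be flat, of type $(0,0)$, and bounded for the Hodge metrics. For every logarithmic $d$-form $\Theta_1$ on $\Y_1$ there is a logarithmic $d$-form $\Theta_2$ on $\Y_2$ with $\langle\Theta_2\rangle=\Phi\langle\Theta_1\rangle$.
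\end{lem}

\begin{proof}
By (H3), $IH^1(B,H_i)$ is a direct summand of the mixed Hodge structure $H^d(\Y_i,\C)$. The Leray class of a logarithmic $d$-form is the restriction to $B^\circ$ of its component in this summand.

By the theorem of the fixed part \cite[\S4.1]{Del71}, the flat rational maps $H_1\to H_2$ form a Hodge structure $M$, and evaluation $M\otimes H_1\to H_2$ is a morphism of variations. Since $\Phi\in\Fil^0M_\C$, it maps $\Fil^dIH^1(B,H_1)$ into $\Fil^dIH^1(B,H_2)$. Apply it to the component of $\Theta_1$. By (H2) we get a logarithmic form $\Theta_2$ such that $\eta=\langle\Theta_2\rangle-\Phi\langle\Theta_1\rangle$ has class zero in $H^1(B^\circ,H_2)$.

It remains to show that $\eta=0$. Let $\Gamma\subset B^\circ$ be a smooth affine curve and $X_i=\pi_i^{-1}(\Gamma)$. Holomorphic $d$-forms on $X_i$ are the same as sections of $\Omega^1_\Gamma\otimes\mathcal F_i$. Such a form is logarithmic if and only if $|t|^\delta\|\cdot\|^2$ is integrable near each puncture $t=0$ of $\Gamma$ for all $\delta>0$. The map $\Phi$ preserves this condition, so $\eta|_\Gamma$ is a logarithmic form on $X_2$. Its class lies in $H^1(\Gamma,H_2)\subset H^d(X_2,\C)$ and is zero. By (H2), $\eta|_\Gamma=0$. As $\Gamma$ was arbitrary, $\eta=0$.
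\end{proof}

\section{Rigidity of isospectral pencils}

\subsection{The variation determined by the moments}

Let $U$ be a smooth connected affine curve with a regular function $s$ such that $ds$ has no zeros. A dot denotes $d/ds$. A \emph{family} is a regular map $u\mapsto g_u$ from $U$ to $\Ev_d$ such that the $g_u$ are full and have the same support. We delete finitely many points of $U$ whenever convenient.

Put $B=U\times\C$, with coordinate $\lambda$ on $\C$. By resolution of singularities, the map $(u,z)\mapsto(u,g_u(z))$ extends to a projective morphism $\pi:\Y_g\to B$, where $\Y_g$ is smooth and contains $U\times T$ as a dense open set. Choose $B^\circ$ so that over it $\pi$ is smooth and $U\times T$ is dense in each fiber. We may assume that $B^\circ$ maps onto $U$. Let $H_g$ and $\mathcal F_g$ be as in Section 2.4.

Consider the form $\omega_g=\Omega/dg_u$ on the fibers over $B^\circ$. It has no zeros in $T$. By Lemma \ref{lem_vol}, $\Omega$ is square integrable on $\{|g_u|<R\}$. So $\omega_g$ has no poles, and it is a holomorphic section of $\mathcal F_g$. For a section $k\omega_g$ of $\mathcal F_g$, Fubini's theorem gives
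\begin{equation}\label{fubini}
\int_{|\lambda|<R}\|k\omega_g\|^2_{(u,\lambda)}\,|d\lambda|^2=\int_{\{|g_u|<R\}}|k|^2d\nu .
\end{equation}

The next lemma is known in substance for a single polynomial; see \cite{DvdK} and \cite[Theorem 3.2, Remark 3.4]{CCGGK}. We give a proof that covers families and arbitrary degeneracies.

\begin{lem}\label{lem_irr}\hfill
\begin{enumerate}
\item The section $\omega_g$ lies in a single irreducible summand $V_g$ of the decomposition \emph{(H1)} of $H_g$.
\item Let $(u_0,\lambda_0)\in B^\circ$ with $|\lambda_0|>\max_{\T^d}|g_{u_0}|$. Near this point there is a flat linear functional $\gamma$ on $V_g$ with
\[
\gamma(\omega_g)=P_g(u,\lambda):=\sum_{k\ge0}\tau(g_u^k)\lambda^{-k-1}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) The components of $\omega_g$ are holomorphic sections of $\mathcal F_g$, which we write as $k_i\omega_g$. Fix $u$. Then $k_i$ is holomorphic on $T$ outside finitely many level sets of $g_u$. By orthogonality, \eqref{fubini} and Lemma \ref{lem_vol},
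\[
\int_{\{|g_u|<R\}}|k_i|^2d\nu\le\nu\{|g_u|<R\}=O((\log R)^d).
\]
Being locally square integrable, $k_i$ extends holomorphically to $T$. Moreover $\int_{Q_x}|k_i|^2d\nu=O(|x|^d)$ as $|x|\to\infty$. The monomials are orthogonal on $Q_x$, and the norm of $z^m$ there is of order $e^{\langle m,x\rangle}$. Hence the Laurent series of $k_i$ has only a constant term.

So each $k_i$ is a holomorphic function of $u$ alone. Orthogonality gives $k_i\overline{k_j}=0$ for $i\ne j$. Since $U$ is connected, only one $k_i$ is nonzero.

(2) We have $P_g=(2\pi i)^{-d}\int_{\T^d}\Omega/(\lambda-g_u)$. Choose $x$ so that $\langle\cdot,x\rangle$ attains its maximum on $\Delta(g_u)$ at a single vertex. As $t\to\infty$, $|g_u|\to\infty$ uniformly on $e^{tx}\T^d$, for $u$ near $u_0$. The integral of $\Omega/(\lambda-g_u)$ over $e^{tx}\T^d$ is therefore independent of large $t$, and it is zero.

Let $X=\{g_{u_0}=\lambda_0\}\subset T$ and fix a large $t$. The cycle $\T^d-e^{tx}\T^d$ lies in $T\setminus X$ and bounds in $T$. By the Gysin sequence, it is homologous in $T\setminus X$ to the tube over a compact $(d-1)$-cycle in $X$. All these chains are compact, so the relation persists for nearby $(u,\lambda)$. Leray's residue formula now expresses $P_g$ as a constant times the integral of $\omega_g$ over a flat family of cycles.
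\end{proof}

\begin{prop}\label{prop_comp}
Let $f$ and $g$ be families over $U$ in $d$ and $d'$ variables, with $f_u\sim g_u$ for all $u$. Then $d=d'$. Over a common $B^\circ$ there is a flat map $\Phi:H_f\to H_g$ of type $(0,0)$ such that
\[
\Phi\omega_f=\omega_g,\qquad\|\Phi\eta\|^2\le C_\Phi\|\eta\|^2
\]
for all $\eta$, where $C_\Phi$ is a constant.
\end{prop}

\begin{proof}
Consider the map of sheaves $V_f^\vee\to\mathcal O_{B^\circ}$, $\gamma\mapsto\gamma(\omega_f)$. It is nonzero by Lemma \ref{lem_irr}(2). Since $V_f^\vee$ is irreducible, it is injective, and its image is spanned by the analytic continuations of $P_f$. The same holds for $g$, and $P_f=P_g$. Dualizing, we obtain an isomorphism of local systems $\Phi:V_f\to V_g$ with $\Phi\omega_f=\omega_g$.

By (H1), $\Phi$ multiplies squared Hodge norms by a constant $C_\Phi>0$. Then \eqref{fubini} gives $\nu\{|g_u|<R\}=C_\Phi\,\nu\{|f_u|<R\}$, and Lemma \ref{lem_vol} gives $d=d'$. Both $\omega_f$ and $\omega_g$ now have type $(d-1,0)$, so the shift in (H1) is zero. Extend $\Phi$ by zero on the other summands.
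\end{proof}

\subsection{Linearity}

\begin{prop}\label{prop_contr}
In Proposition \ref{prop_comp}, assume that $f_u=F+s(u)v$, where $F,v\in\Ev_d$ and $\Delta(v)$ lies in the interior of $\Delta(F)$. Then for all $u\in U$ and $R>0$,
\begin{equation}\label{contr}
\int_{\{|g_u|<R\}}|\dot g_u|^2d\nu\le C_\Phi\int_{\{|f_u|<R\}}|v|^2d\nu .
\end{equation}
\end{prop}

\begin{proof}
Regard $\Omega$ as a $d$-form on $U\times T$. We first show that it is regular on $\Y_f$. Let $E\subset\Y_f$ be a prime divisor. If every $z_j$ has order zero along $E$, there is nothing to prove. Otherwise, after a change of coordinates in $GL_d(\Z)$, $z_1$ has positive order and $z_2,\dots,z_d$ have order zero. Then $\Omega$ has at most a logarithmic pole along $E$, and its residue is a multiple of $\bigwedge_{j\ge2}dz_j/z_j|_E$. Write
\[
F+sv=z_1^{-a}\big(G(z_2,\dots,z_d)+O(z_1)\big),\qquad a>0,\quad G\ne0 .
\]
By the assumption on $\Delta(v)$, the polynomial $G$ does not depend on $s$. Both $s$ and $F+sv$ are regular on $\Y_f$, so $G$ vanishes on $E$. Thus $z_2,\dots,z_d$ are algebraically dependent on $E$, and the residue is zero. (For $d=1$ no such $E$ exists.) Hence $\Omega$ is regular on $\Y_f$. It is logarithmic, being a product of forms $d\log z_j$.

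Lemma \ref{lem_transfer} gives a logarithmic $d$-form $\Theta$ on $\Y_g$ with
\[
\langle\Theta\rangle=\Phi\langle\Omega\rangle
=\Phi\big(d\lambda\otimes\omega_f-ds\otimes v\omega_f\big)
=d\lambda\otimes\omega_g-ds\otimes\Phi(v\omega_f).
\]
The restriction of $\Theta$ to $U\times T\subset\Y_g$ is logarithmic. Using the compactification $\overline U\times(\mathbb P^1)^d$, we see that it has the form
\[
\Theta=\alpha\Omega+ds\wedge\iota_\xi\Omega,\qquad
\alpha\in\C,\quad\xi=\sum_j\xi_j(u)\,z_j\frac{\partial}{\partial z_j}.
\]
Therefore $\langle\Theta\rangle=\alpha\,d\lambda\otimes\omega_g-ds\otimes(\alpha\dot g-\xi g)\omega_g$. Comparing the two expressions gives $\alpha=1$ and
\[
(\dot g-\xi g)\,\omega_g=\Phi(v\omega_f).
\]
By \eqref{fubini}, inequality \eqref{contr} holds with $\dot g-\xi g$ in place of $\dot g$.

Finally, $\dot g$ is even and $\xi g$ is odd under $z\mapsto z^{-1}$. This involution preserves $\nu$ and the set $\{|g_u|<R\}$. So passing to the even part does not increase the $L^2$ norm.
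\end{proof}

\begin{thm}\label{thm_lin}
Let $(F,v)$ be admissible, and let $\mathcal B\subset\Ev_{d'}$ be a finite dimensional subspace. Let $\mathcal C\subset\C\times\mathcal B$ be an irreducible closed algebraic curve such that $g\sim F+sv$ for all $(s,g)\in\mathcal C$. Then $\mathcal C$ is the graph of an affine map $s\mapsto g$.
\end{thm}

\begin{proof}
By Lemma \ref{lem_dvdk},
\begin{equation}\label{growth}
\|g\|\le C(1+|s|)\quad\text{on }\mathcal C .
\end{equation}
In particular $s$ is not constant. Let $\overline{\mathcal C}$ be the smooth projective model of $\mathcal C$. It suffices to show that the rational map $\dot g=dg/ds$ has no pole on $\overline{\mathcal C}$, for then it is constant. At a pole of $s$ this follows from \eqref{growth}.

Let $U\subset\overline{\mathcal C}$ be an affine open set on which $s$ is regular, $ds$ has no zeros, and the support of $g$ is constant. The polynomials $g_u$ are nonconstant: if $g_u=a\in\C$, then $F+sv-a\sim0$, contrary to Lemma \ref{lem_dvdk}. After a change of lattice they are full, and Proposition \ref{prop_contr} applies.

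Take a point of $\overline{\mathcal C}$ at which $s=s_0$ is finite, and a local coordinate $t$ with $s-s_0=t^n$. By \eqref{growth}, there is $R$ such that $|g_u|<R$ on $Q_0$ for all nearby $u$. Norms on a finite dimensional space are equivalent, so \eqref{contr} gives
\[
\|\dot g_u\|^2\le C\int_{Q_0}|\dot g_u|^2d\nu\le C'I(s(u)),
\]
with $I$ as in Lemma \ref{lem_adm}. A pole of $\dot g$ would force $I(s)\ge\delta|s-s_0|^{-2/n}$ near $s_0$ for some $\delta>0$. This contradicts Lemma \ref{lem_adm} for $\theta>\max\{\kappa,1-1/n\}$.
\end{proof}

\subsection{Recovering the torus}

\begin{prop}\label{prop_hom}
Let $F,v_1,\dots,v_n\in\Ev_d$ have coefficients in a subfield $\Bbbk\subset\C$, and let each $(F,v_j)$ be admissible. Let $a_1,\dots,a_n$ be algebraically independent over $\Bbbk$, and put $f=F+\sum a_jv_j$. If $g\in\Ev_{d'}$ and $g\sim f$, then there is a unital algebra homomorphism
\[
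\Psi:\C[F,v_1,\dots,v_n]\to\Ev_{d'}
\quad\text{with}\quad\tau\circ\Psi=\tau,\quad\Psi(f)=g .
\]
\end{prop}

\begin{proof}
Let $\mathcal B$ be the space of even polynomials supported in the support of $g$. The set
\[
\Big\{(y,G)\in\C^n\times\mathcal B:\ G\sim F+\sum y_jv_j\Big\}
\]
is algebraic and defined over $\Bbbk$. Let $Z$ be an irreducible component through $(a,g)$. The closure of its image in $\C^n$ is defined over $\overline{\Bbbk}$ and contains $a$, so it is $\C^n$. The fibers of $Z\to\C^n$ are bounded by Lemma \ref{lem_dvdk}, hence finite. Thus $\dim Z=n$, and over some ball there is a holomorphic section $G(y)$.

Every pair $(F+\sum y_jv_j,\sum y_j'v_j)$ is admissible, with the largest of the given constants $\kappa$. Over a line through a point of the ball, the graph of $G$ lies in an irreducible algebraic curve in $Z$. By Theorem \ref{thm_lin}, $G$ is affine on each such line. So its Hessian vanishes and $G(y)=G_0+\sum y_jG_j$. Since $Z$ is irreducible, it is the whole graph of this affine map. In particular $g=G(a)$.

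Compare coefficients in the identities
\[
\tau\Big(\big(F+\sum y_jv_j\big)^k\Big)=\tau\Big(\big(G_0+\sum y_jG_j\big)^k\Big).
\]
We get $\tau(P(F,v_1,\dots,v_n))=\tau(P(G_0,G_1,\dots,G_n))$ for every polynomial $P$. Suppose that $P(F,v_1,\dots,v_n)=0$. Applying this equality to the powers of $P$ gives $P(G_0,\dots,G_n)\sim0$, so $P(G_0,\dots,G_n)=0$ by Lemma \ref{lem_dvdk}. Hence $F\mapsto G_0$, $v_j\mapsto G_j$ defines $\Psi$.
\end{proof}

Put $v_m=z^m+z^{-m}$, $X_j=z_j+z_j^{-1}$ and $S_j=z_j-z_j^{-1}$. The algebra $\Ev_d$ is generated by the $X_j$ and the products $S_iS_j$. Since
\[
S_j^2=X_j^2-4,\qquad S_iS_j=2v_{\mathbf e_i+\mathbf e_j}-X_iX_j,
\]
it is also generated by the $v_m$ with $m\in A_0$.

\begin{lem}\label{lem_mono}
Every unital homomorphism $\Psi:\Ev_d\to\Ev_{d'}$ with $\tau\circ\Psi=\tau$ is composition with a monomial substitution.
\end{lem}

\begin{proof}
Let $g=\Psi(X_j)$ and $f=z+z^{-1}$, so that $g\sim f$. Make $g$ full by a change of lattice, and apply Proposition \ref{prop_comp} to the constant families. It shows that $g$ is a Laurent polynomial in one monomial $t$.

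In one variable the fibers are finite, and flat sections are locally constant functions. We have $\omega_f=1/(z-z^{-1})$, so $\sqrt{\lambda^2-4}\,\omega_f$ is locally a flat section. Its image under $\Phi$ is $\sqrt{\lambda^2-4}/(tg'(t))$, which must be flat too. Hence $g^2-4=\alpha^2(tg')^2$ for a constant $\alpha$.

The Laurent polynomials $(g\pm\alpha tg')/2$ have product $1$ and sum $g$. Therefore $\Psi(X_j)=\zeta_j+\zeta_j^{-1}$ for a unit $\zeta_j=\epsilon_jw^{n_j}$, and $n_j\ne0$. Evenness gives $\epsilon_j=\pm1$.

Put $S_j'=\zeta_j-\zeta_j^{-1}$. Then $\Psi(S_j^2)=(S_j')^2$, so $\Psi(S_1S_j)=\pm S_1'S_j'$. Replacing some $\zeta_j$ with $j\ge2$ by their inverses, we make all these signs positive. The identity $(S_iS_j)S_1^2=(S_1S_i)(S_1S_j)$ then gives $\Psi(S_iS_j)=S_i'S_j'$. So $\Psi$ is composition with $\phi=(\zeta_1,\dots,\zeta_d)$.

If $\sum m_jn_j=0$ for some nonzero $m\in\Z^d$, then $\Psi(v_m)=\pm2$ although $\tau(v_m)=0$. Hence the $n_j$ are independent.
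\end{proof}

Proposition \ref{prop_hom} and Lemma \ref{lem_mono} together give our criterion.

\begin{thm}\label{thm_crit}
Let $F\in\Ev_d$ have coefficients in $\Bbbk$, and let $(F,v_m)$ be admissible for all $m\in A_0$. If the numbers $a_m$ are algebraically independent over $\Bbbk$, then $F+\sum_{m\in A_0}a_mv_m$ is rigid.\qed
\end{thm}

\section{Application to MA models}

We use Bertini's theorems \cite[Th\'eor\`eme 6.3]{Jou} in the following form.
\begin{itemize}
\item A Laurent polynomial with algebraically independent coefficients defines a smooth reduced hypersurface in $T$, possibly empty.
\item It is irreducible if its Newton polytope has dimension at least two.
\item Two such hypersurfaces are transversal if the coefficients of the two polynomials are jointly independent.
\end{itemize}
Indeed, each property holds outside a proper subvariety of the coefficient space that is defined over $\Q$. If $G$ is one such polynomial, or a product of two jointly independent ones, it follows that $|G|^{-2\rho}$ is locally integrable for all $\rho<1$.

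\begin{proof}[Proof of Theorem \ref{thm_walk}]
Write $f=F+\sum_{m\in A_0}f_mv_m$, and let $\Bbbk$ be generated by the coefficients of $F$. A proper face $\sigma$ cannot contain both $m$ and $-m$. So $F_\sigma$ has independent coefficients, and $(F,v_m)$ is admissible for $\kappa$ close to $1$. Theorem \ref{thm_crit} applies.
\end{proof}

The polynomials $bb^*$ do not form a linear space, so the criterion does not apply to them directly. However, they contain lines modulo constants, and we can use linearity twice.

\begin{proof}[Proof of Theorem \ref{thm_main}]
After a shift, $b$ is supported in the box $\Pi=\prod_j[-1,q_j-2]$, which contains $[-1,1]^d$. Put
\[
f=bb^*,\qquad p=b+b^*,\qquad r=b-b^*,\qquad\text{so that}\quad4f=p^2-r^2 .
\]
Let $g\in\Ev_{d'}$ with $g\sim f$.

\emph{Step 1: moving the central coefficient.}
Put $\beta=b-b_0$. Then
\[
g-b_0^2\ \sim\ f-b_0^2=\beta\beta^*+b_0(\beta+\beta^*).
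\]
The polytope $\Delta(\beta\beta^*)=\prod_j[1-q_j,q_j-1]$ contains $\Delta(\beta+\beta^*)$ in its interior. Each proper face polynomial of $\beta\beta^*$ equals $\beta_\sigma(\beta_{\sigma'})^*$ for two opposite faces $\sigma,\sigma'$ of $\Pi$. These faces are disjoint, so the two factors have jointly independent coefficients. Hence $(\beta\beta^*,\beta+\beta^*)$ is admissible.

Apply Proposition \ref{prop_hom} with $a_1=b_0$ and with $\Bbbk$ generated by the other coefficients of $b$. Since $\C[\beta\beta^*,\beta+\beta^*]=\C[p,r^2]$, we obtain a homomorphism
\[
\Psi:\C[p,r^2]\to\Ev_{d'},\qquad\tau\circ\Psi=\tau,\qquad\Psi(f)=g .
\]

\emph{Step 2: $r^2+tp$ is rigid for every nonzero $t\in\Q$.}
Now let $\Bbbk$ be generated by the $b_m-b_{-m}$ with $m\in A_0$ and the $b_m$ with $m\notin\pm A_0$. The numbers $a_m=b_m+b_{-m}$ $(m\in A_0)$ are algebraically independent over $\Bbbk$. We have
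\[
r^2+tp=F+\sum_{m\in A_0}ta_mv_m,\qquad F=r^2+t\Big(p-\sum_{m\in A_0}a_mv_m\Big),
\]
and $F$ has coefficients in $\Bbbk$.

The polytope $\Delta(r)$ is the convex hull of $\Pi\cup(-\Pi)$. It contains $\Delta(p)$ and every $\Delta(v_m)$. Thus $\Delta(F)=2\Delta(r)$, and the proper face polynomials of $F$ are the squares $r_\sigma^2$. A proper face does not contain both $m$ and $-m$, so $r_\sigma$ has independent coefficients. Hence $|r_\sigma^2|^{-2\rho}$ is locally integrable for $\rho<1/2$. So $(F,v_m)$ is admissible with $\kappa=1/2$, and Theorem \ref{thm_crit} applies.

\emph{Step 3: rigidity of $f$.}
By Step 1, $\Psi(r^2+tp)\sim r^2+tp$. By Step 2, there are monomial substitutions $\phi_t$ with
\[
\Psi(r^2)+t\Psi(p)=(r^2+tp)\circ\phi_t\qquad(t\in\Q\setminus\{0\}).
\]
The exponents $n_j$ of $\phi_t$ lie in the Newton polytope of the right side. The left side shows that this polytope is bounded independently of $t$. So only finitely many $\phi_t$ occur, and two different values of $t$ share one substitution $\phi$. It follows that $\Psi(p)=p\circ\phi$ and $\Psi(r^2)=r^2\circ\phi$. Therefore $g=f\circ\phi$.

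\emph{Step 4: the kernel.}
Here we argue as in \cite[Theorem 4.4]{AP}. If $\mu_c=\mu_b$, then $cc^*\sim f$, and so $cc^*=(b\circ\phi)(b\circ\phi)^*$. The polynomial $b\circ\phi$ is irreducible because $d\ge2$. Since $c$ and $c^*$ have equally many irreducible factors, $c$ is a unit $\alpha w^n$ times $b\circ\phi$ or $(b\circ\phi)^*$. The second case becomes the first when every $n_j$ is negated. Substituting back gives $\alpha^2=1$, which is \eqref{equiv}. The converse is immediate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_test}]
Put $f=bb^*$, $g=cc^*$ and $t_k(b)=N^{-1}\Tr\Sigma_L(b)^k$. The numbers $t_k(b)$ and $t_k(c)$ are bounded as $L\to\infty$. Let
\[
\alpha_\ell=\sum_{\pi\in NC(\ell)}\prod_{V\in\pi}t_{|V|}=t_\ell+(\text{a polynomial in }t_1,\dots,t_{\ell-1}),
\]
where $NC(\ell)$ is the set of noncrossing partitions. The genus expansion (\cite{Red}; see \cite[Sections 2 and 3]{Hay}) gives
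\begin{gather*}
\mathbb E[\Tr W_b^\ell]=N\alpha_\ell(b)+O(1),\qquad\mathbb V[\Tr W_b^\ell]=O(1),\\
\mu_\ell^\Box(c)=N\alpha_\ell(c)+O(1),\qquad0<\mathrm{Var}_\ell^\Box(c)=O(1).
\end{gather*}
So (2) holds as soon as $D_\ell=N(\alpha_\ell(b)-\alpha_\ell(c))$ has absolute value at least a positive multiple of $L^{d-1}$ for some $\ell\le K$.

By the Hilbert basis theorem there is $K\ge2$, depending only on the two sizes, such that $\tau(f^k)=\tau(g^k)$ for $k\le K$ implies $f\sim g$. If $f\not\sim g$, let $\ell\le K$ be the first order at which the moments differ. By \eqref{szego},
\[
D_\ell=L^d\big(\tau(f^\ell)-\tau(g^\ell)\big)+O(L^{d-1}),
\]
and (2) holds.

Suppose that $f\sim g$. By Theorem \ref{thm_main}, \eqref{equiv} holds. Let $M$ be the matrix with columns $n_j$, so that $g=\sum_m\epsilon^mf_mw^{Mm}$. We have $t_1(b)=t_1(c)$ and $\alpha_2=t_2+t_1^2$. For large $L$, $\Tr\Sigma_L(b)^2=\sum_mf_m^2\prod_j(L-|m_j|)$, and likewise for $c$. Hence
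\[
D_2=L^{d-1}\sum_{m\ne0}f_m^2\big(\|Mm\|_1-\|m\|_1\big)+O(L^{d-2}).
\]
If the sum is nonzero, (2) holds with $\ell=2$.

If it is zero, then by genericity it vanishes identically as a polynomial in the coefficients of $b$. Since $f_m=\sum_kb_kb_{k+m}$, the coefficient of $b_k^2b_{k+\mathbf e_j}^2$ in it is $2(\|n_j\|_1-1)$. So $\|n_j\|_1=1$ for all $j$, and $M$ is a signed permutation matrix. Such a matrix maps the window to a translate of itself. Thus $\Sigma_L(c)$ is obtained from $\Sigma_L(b)$ by permuting the sites and conjugating by $\mathrm{diag}(\epsilon^i)$. This gives (1).

Finally, in case (1) all $D_\ell$ vanish. Also $\mathrm{Var}^\Box_\ell(c)\ge t_2(c)^\ell$ by \cite[Section 3]{Hay}, and $t_2(c)$ is bounded below. So the scores are bounded in probability, which excludes (2).
\end{proof}

\begin{rmk}[AR and Markov fields]
Let $f$ be even and positive on $\T^d$. A field with spectral density $1/f$ has the law of $1/f$ as its limit eigenvalue distribution, and this law determines that of $f$. So Theorem \ref{thm_main} also identifies generic autoregressive fields among all autoregressive fields with bounded spectral density. Theorem \ref{thm_walk} does the same for stationary Gaussian Markov fields.
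\end{rmk}

\section{Examples}\label{sec_ex}

\subsection{A side with two entries}
Let $d\ge2$, $q_1=2$ and $q_2,\dots,q_d\ge2$. Write a generic kernel, supported in $\prod_j[0,q_j-1]$, as $b=\beta_0(z')+z_1\beta_1(z')$ with $z'=(z_2,\dots,z_d)$. Reverse its second layer:
\[
c=\beta_0(z')+z_1z_2^{q_2-1}\cdots z_d^{q_d-1}\beta_1^*(z').
\]
For fixed $z'\in\T^{d-1}$, the two kernels differ by a rotation of $z_1$. Hence $\mu_c=\mu_b$.

On the other hand, a corner coefficient of $cc^*$ equals $b_0b_{\mathbf e_1}$. In $bb^*$ this product occurs only in the coefficient $\sum_kb_kb_{k+\mathbf e_1}$, which has at least two terms. A monomial substitution preserves the set of coefficients up to sign, so $bb^*$ is not rigid. Thus, among sizes with all $q_j\ge2$, a generic $bb^*$ is rigid exactly when all $q_j\ge3$.

\subsection{Exceptional kernels}
Take $b$ and $c$ as above of size $2\times2$. The kernels $b^2$ and $c^2$ have size $3\times3$ and the same limit distribution. They are not related by \eqref{equiv}, since that would imply $cc^*=(bb^*)\circ\phi$. So genericity cannot be omitted from Theorem \ref{thm_main}.

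\subsection{Mixed ARMA models}
For real $a$ with $0<|a|<1$, the map $z_1\mapsto z_1(z_1-a)/(1-az_1)$ preserves the Haar measure of $\T^d$. It turns an MA kernel into a rational transfer function with the same limit distribution. So rigidity in our sense fails if untruncated mixed ARMA models of arbitrary orders are admitted as competitors.

\section{Conclusion}

The eigenvalue distribution of a generic MA field, with a kernel of size at least three in each direction, determines the kernel up to shifts, signs and a change of lattice. The boundary term kept by the FDE reduces the changes of lattice to the symmetries of the window. Finitely many FDE Z-scores therefore reject every fixed alternative of a given size that any test based on $W_b$ could reject.

We have not obtained an explicit bound for the number $K$ of scores. Mixed ARMA models of fixed orders and nonsymmetric random walks are not covered either; evenness is used in Lemma \ref{lem_dvdk} and in the last step of Proposition \ref{prop_contr}.

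\end{document}
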